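# A Short Proof of Local Stabilization by Discrete Potential Shaping in Two Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloch, Leok, Marsden, and Zenkov gave gain conditions under which potential shaping with damping stabilizes a midpoint-discretized system of cart-pendulum type at a nondegenerate maximum of its shape potential. We prove their theorem by taking the imaginary part of one scalar equation, with no energy function and no invariance argument. Under their conditions, and for every time step, the linearized equations are exponentially stable and the nonlinear closed loop is locally exponentially stable. For the nonlinear statement, their printed damping term has to be divided by the negative gain $\rho$. We also correct misprints in their controlled Lagrangian and matching formulae.

## I. Introduction

Bloch, Leonard, and Marsden [6] stabilize a mechanical system by choosing a feedback whose closed loop is again Lagrangian. Potential shaping, developed in Bloch, Chang, Leonard, and Marsden [2], allows the symmetry variables to be stabilized as well. Zenkov [11] and Chang [7] studied the continuous-time method for linear systems and for systems with two degrees of freedom, respectively. Kotyczka and Thoma [8] combined energy shaping with the midpoint rule for fully actuated systems.

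The discrete theory of controlled Lagrangians is due to Bloch, Leok, Marsden, and Zenkov [3], [4]. Our subject is their asymptotic stabilization theorem [4, Theorem 5]. The only proof known to us appears there and again in [5, Theorem 6]. It has five steps:

1. Match the closed loop with a forced Lagrangian system.
2. Construct a quadratic discrete energy and check that it is definite.
3. Derive a balance law for this energy.
4. Exclude nonzero motions along which the damping vanishes.
5. Locate the spectrum using the monotonicity of the energy.

The fourth step is asserted there without proof.

The proof below needs none of these steps. We linearize the closed loop directly and obtain a characteristic equation of the form
$$
(a_1+c_1\zeta^2)(a_2+D\zeta+c_2\zeta^2)=b^2 .
$$
Under the hypotheses of [4], all coefficients are positive and $a_1a_2>b^2$. Stability means $\operatorname{Re}\zeta<0$. A real $\zeta\ge0$ makes the left side too large. If $\operatorname{Re}\zeta\ge0$ and $\operatorname{Im}\zeta>0$, the first factor lies in the closed upper half-plane and the second in the open one, so their product is not positive. The conjugate case is the same.

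The ingredients are classical. The variable $\zeta$ is the Cayley transform commonly used with the midpoint rule. A condition on imaginary parts combined with an inequality at $\zeta=0$ is the mechanism of the negative-imaginary stability theorem of Lanzon and Petersen [9]. General criteria for damped second-order systems are given by Bernstein and Bhat [1]. We invoke neither paper's results. Our contribution is the reduction of the theorem of [4] to the elementary observation above.

Sections II and III fix the notation. Section IV gives the feedback and, for completeness, a short proof of the matching theorem, which is not used afterwards. Section V proves the stabilization theorem.

## II. Midpoint Discrete Mechanics

Fix a time step $h>0$ and write $q_{k+1/2}=(q_k+q_{k+1})/2$ and $\Delta q_k=q_{k+1}-q_k$. The midpoint discretization of a Lagrangian $\Lambda(q,\dot q)$ is
$$
\Lambda^d(q_k,q_{k+1})=h\Lambda(q_{k+1/2},\Delta q_k/h);
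$$
see Marsden and West [10].

For a function $f(q,\dot q)$, let $f_+$ and $f_-$ be its values at $(q_{k+1/2},\Delta q_k/h)$ and $(q_{k-1/2},\Delta q_{k-1}/h)$. Put
$$
[f]=f_+-f_-,\qquad \langle f\rangle=\tfrac12(f_++f_-).
$$
By the chain rule, the discrete Euler–Lagrange expression is
$$
\mathcal E_q\Lambda:=D_1\Lambda^d(q_k,q_{k+1})+D_2\Lambda^d(q_{k-1},q_k)
=h\langle\partial_q\Lambda\rangle-[\partial_{\dot q}\Lambda].\tag{1}
$$
If $\xi$ is a linear function of $q$, then
$$
h[\dot\xi]=\delta_-\xi_k,\qquad 4\langle\xi\rangle=\delta_+\xi_k,\qquad
\text{where}\quad\delta_\pm\xi_k=\xi_{k+1}\pm2\xi_k+\xi_{k-1}.\tag{2}
$$

## III. The Controlled Lagrangian

As in [4], the configuration $q=(\phi,s)$ consists of a shape variable and an actuated group variable, and
$$
L=\tfrac12\big(\alpha\dot\phi^2+2\beta(\phi)\dot\phi\dot s+\gamma\dot s^2\big)-V_1(\phi)-V_2(s).\tag{3}
$$
Here $\alpha$ and $\gamma$ are positive constants, and $\alpha\gamma>\beta^2$. The design parameters are nonzero constants $\sigma,\rho$ and a function $V_\varepsilon$. All functions are assumed to be $C^2$. Following [2] and [4], set
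$$
\tau=-\frac{\beta}{\sigma\gamma},\qquad
\nu=\Big(1-\frac1\rho-\frac1\sigma\Big)\frac\beta\gamma,\qquad
y=s+\int_0^\phi\nu(t)\,dt .\tag{4}
$$
Since $\dot y=\dot s+\nu\dot\phi$ and $\beta+\gamma\tau=\gamma\nu+\beta/\rho$, we have
$$
J:=\rho\big(\gamma\dot s+(\beta+\gamma\tau)\dot\phi\big)=\rho\gamma\dot y+\beta\dot\phi .\tag{5}
$$

The controlled Lagrangian is
$$
\begin{aligned}
L_c={}&L(\phi,s,\dot\phi,\dot s+\tau\dot\phi)+\tfrac12\sigma\gamma\tau^2\dot\phi^2\\
&+\tfrac12(\rho-1)\gamma\big(\dot s+(1-\sigma)\tau\dot\phi\big)^2+V_2(s)-V_\varepsilon(y).
\end{aligned}\tag{6}
$$
Note that $\dot s+(1-\sigma)\tau\dot\phi=J/(\rho\gamma)$. Completing the square in the first term shows that twice the kinetic energy of $L_c$ is
$$
\Big(\alpha-\frac{\beta^2}{\gamma}+\frac{\beta^2}{\sigma\gamma}\Big)\dot\phi^2+\frac{J^2}{\rho\gamma}.
$$
Hence, by (5),
$$
L_c=\tfrac12\big((\alpha-\beta\nu)\dot\phi^2+2\beta\dot\phi\dot y+\rho\gamma\dot y^2\big)-V_1(\phi)-V_\varepsilon(y).\tag{7}
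$$

*Remark.* Formula (4) of [4] has $\sigma-1$ where (6) has $1-\sigma$. This is a misprint: both the general definition in Section III of [4] and the momentum $J_k$ in its Section IV give $1-\sigma$.

## IV. Discrete Potential Shaping

The discrete system with input $u_k$ is
$$
\mathcal E_\phi L=0,\qquad \mathcal E_sL=u_k,\tag{8}
$$
and the shaping feedback is
$$
u_k^0=[\gamma\tau\dot\phi]+h\big\langle V_\varepsilon'(y)/\rho-V_2'(s)\big\rangle .\tag{9}
$$
By (1), $\mathcal E_sL=-[\gamma\dot s+\beta\dot\phi]-h\langle V_2'\rangle$. Therefore
$$
\rho\,(\mathcal E_sL-u_k^0)=-[J]-h\langle V_\varepsilon'(y)\rangle .\tag{10}
$$
A reader interested only in stabilization may now go to Section V.

The matching theorem [4, Theorem 3] compares (8) with the system
$$
\mathcal E_\phi L_c=w_k,\qquad \mathcal E_sL_c=0 .\tag{11}
$$
Put $w_k^0=h\langle\nu'\dot\phi J-\nu V_\varepsilon'(y)\rangle-[\nu J]$.

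**Theorem 1.** *Systems (8) and (11) have the same solutions if and only if $u_k=u_k^0$ and $w_k=w_k^0$ along the solutions of each.*

*Proof.* Differentiate (7) in the variables $(\phi,s,\dot\phi,\dot s)$, using $(\beta\nu)'=2\beta'\nu$:
$$
\begin{aligned}
\partial_{\dot s}L_c&=J, & \partial_sL_c&=-V_\varepsilon',\\
\partial_{\dot\phi}L_c&=\partial_{\dot\phi}L+\nu J,\quad &
\partial_\phi L_c&=\partial_\phi L+\nu'\dot\phi J-\nu V_\varepsilon'.
\end{aligned}
$$
By (1) and (10), every sequence satisfies
$$
\mathcal E_\phi L_c=\mathcal E_\phi L+w_k^0,\qquad
\mathcal E_sL_c=\rho\,(\mathcal E_sL-u_k^0).
$$
So a solution of either system solves the other exactly when $u_k=u_k^0$ and $w_k=w_k^0$ along it. ∎

*Remark.* This corrects two formulae in [4, Theorem 3]. The function $V_\varepsilon'$ in the feedback is evaluated at $y$ rather than $s$, and the constant factors multiplying $J$ in $w_k$ are as above.

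## V. Stabilization of the Closed-Loop System

As in [4], the equilibrium to be stabilized is the origin, and $V_1$ has a nondegenerate maximum there. Thus throughout this section
$$
V_1'(0)=V_\varepsilon'(0)=0,\qquad V_1''(0)<0 .\tag{12}
$$
Writing $y_k=y(q_k)$, we add damping with a constant gain $D$:
$$
u_k=u_k^0-\frac{D}{\rho h}\,(y_{k+1}-y_{k-1}).\tag{13}
$$
By (1), (5), and (10), the closed loop (8), (13) is
$$
\begin{aligned}
{}[\alpha\dot\phi+\beta\dot s]+h\langle V_1'(\phi)-\beta'\dot\phi\dot s\rangle&=0,\\
[\rho\gamma\dot y+\beta\dot\phi]+h\langle V_\varepsilon'(y)\rangle&=D(y_{k+1}-y_{k-1})/h .
\end{aligned}\tag{14}
$$

Let $x=s+\nu(0)\phi$ be the linear part of $y$. Put $b=\beta(0)$ and
$$
a_1=b\nu(0)-\alpha,\quad a_2=-\rho\gamma,\quad
c_1=-\tfrac{h^2}4V_1''(0),\quad c_2=-\tfrac{h^2}4V_\varepsilon''(0).
$$
Multiply (14) by $-h$ and keep the linear terms. By (2), the result is
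$$
\begin{aligned}
a_1\delta_-\phi_k+c_1\delta_+\phi_k&=b\,\delta_-x_k,\\
a_2\delta_-x_k+D(x_{k+1}-x_{k-1})+c_2\delta_+x_k&=b\,\delta_-\phi_k .
\end{aligned}\tag{15}
$$

This is the linear system of [4, Theorem 5]. Indeed, equations (16) and (17) of [4] say that the discrete Euler–Lagrange covector of the quadratic part of $L_c$ equals $-D(x_{k+1}-x_{k-1})\,dx/h$. By (7), that quadratic part is
$$
-\tfrac12\big(a_1\dot\phi^2-2b\dot\phi\dot x+a_2\dot x^2\big)+\tfrac{2}{h^2}\big(c_1\phi^2+c_2x^2\big).
$$
The midpoint rule commutes with linear changes of coordinates, so we may apply (1) and (2) in the coordinates $(\phi,x)$. This gives (15).

The next theorem contains Theorems 4 and 5 of [4].

**Theorem 2.** *Let $h>0$, assume (12), and suppose that*
$$
-\frac{\beta^2(0)}{\alpha\gamma-\beta^2(0)}<\sigma<0,\qquad \rho<0,\qquad V_\varepsilon''(0)<0 .\tag{16}
$$
*For $D\ge0$, the closed loop (14) defines a $C^1$ update map $\Phi:(q_{k-1},q_k)\mapsto(q_k,q_{k+1})$ near the origin, and the following hold.*

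1. *If $D=0$, the spectrum of $\Phi'(0)$ lies on the unit circle.*
2. *If $D>0$, the spectrum lies in the open unit disk. The origin is then exponentially stable for (15) and locally exponentially stable for (14).*

*Proof.* The first condition in (16) is equivalent to $\alpha\gamma-b^2+b^2/\sigma<0$, and it forces $b\ne0$. Since
$$
a_1a_2-b^2=\rho\,(\alpha\gamma-b^2+b^2/\sigma),
$$
conditions (16) are equivalent, given (12), to
$$
a_1,a_2,c_1,c_2>0,\qquad a_1a_2>b^2>0 .\tag{17}
$$
Set $F(\zeta)=a_1+c_1\zeta^2$ and $G(\zeta)=a_2+D\zeta+c_2\zeta^2$. Then
$$
F(\zeta)G(\zeta)\ge a_1a_2>b^2\qquad\text{for real }\zeta\ge0 .\tag{18}
$$
The coefficient matrix of $(\phi_{k+1},x_{k+1})$ in (15) has determinant $F(1)G(1)-b^2>0$. So the implicit function theorem provides $\Phi$, and $\Phi'(0)$ is the update map of (15).

Let $z$ be an eigenvalue, so that (15) has a nonzero solution $z^k(\phi_0,x_0)$. Since $c_1c_2\ne0$, we have $z\ne1$. Substitute this solution in (15) at $k=1$, divide by $(z-1)^2$, and put $\zeta=(z+1)/(z-1)$. We get $F(\zeta)\phi_0=bx_0$ and $G(\zeta)x_0=b\phi_0$, whence
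$$
F(\zeta)G(\zeta)=b^2 .\tag{19}
$$
If $\zeta$ is real, then $\zeta<0$ by (18). If $\zeta$ is not real, take imaginary parts in $G=b^2\overline F/|F|^2$ and cancel $\operatorname{Im}\zeta$:
$$
2\Big(c_2+\frac{c_1b^2}{|F(\zeta)|^2}\Big)\operatorname{Re}\zeta=-D .\tag{20}
$$
Thus $\operatorname{Re}\zeta<0$ when $D>0$. When $D=0$, the product $FG$ is even, so (18) excludes all real roots and (20) gives $\operatorname{Re}\zeta=0$. Both spectral claims follow, because
$$
\operatorname{Re}\zeta=\frac{|z|^2-1}{|z-1|^2}.
$$

Finally, for $D>0$ choose a norm in which $\|\Phi'(0)\|<1$. Then $\Phi'(0)$ is a contraction, and so is $\Phi$ on a small ball about its fixed point $0$. ∎

*Remark (the sign of the damping).* The last sentence of the proof of [4, Theorem 5] adds $-D(y_{k+1}-y_{k-1})/h$ to the input, without the factor $1/\rho$ in (13). By (10), that input produces (15) with the negative number $\rho D$ in place of $D$. Equation (19) is invariant under $(\zeta,D)\mapsto(-\zeta,-D)$, so all eigenvalues then lie outside the unit circle, except at the single gain for which the linear update map is undefined. The correction is therefore needed, and (13) is the input that yields the linear equations stated in [4]. The theorem about those linear equations is unaffected.

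*Remark (sharpness).* Assume (12) and $D>0$. Then (16) is also necessary for (15) to define an asymptotically stable update map. For such a map $z=1$ is not an eigenvalue, so $c_2\ne0$, and
$$
FG-b^2=c_1c_2\zeta^4+c_1D\zeta^3+(a_1c_2+a_2c_1)\zeta^2+a_1D\zeta+(a_1a_2-b^2)
$$
has all four roots in the open left half-plane. Factoring it over $\mathbb R$ shows that its coefficients are nonzero and of one sign. Since $c_1D>0$, we get $c_2>0$, $a_1>0$, and $a_1a_2>b^2$. Hence $V_\varepsilon''(0)<0$, $\rho<0$, and $\alpha\gamma-b^2+b^2/\sigma<0$, which is (16).

*Example.* Consider a pendulum of mass $m$ and length $l$ on a cart of mass $M$, moving on an incline of angle $\psi$ with $|\psi|<\pi/2$. Then $\alpha=ml^2$, $\beta=ml\cos(\phi-\psi)$, $\gamma=M+m$, and $V_2=-\gamma gs\sin\psi$. With $\phi$ measured from the upward vertical, $V_1=mgl\cos\phi$. (The minus sign printed in [4] conflicts with its use of $V_1''(0)<0$.) Take $V_\varepsilon=-\varepsilon y^2/2$. By Theorem 2, the feedback (13) makes the upright equilibrium locally exponentially stable for every $h>0$, provided that
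$$
-\frac{m\cos^2\psi}{M+m\sin^2\psi}<\sigma<0,\qquad\rho<0,\qquad\varepsilon>0,\qquad D>0 .
$$

## VI. Conclusions

For the midpoint discretization of (3), the stability theorems of [4] follow from the inequality (18) and the identity (20). The first handles the real eigenvalues and makes the update map well defined. The second handles the nonreal eigenvalues, with or without damping. As in [4], the nonlinear conclusion is local, and only spectral stability is claimed for $D=0$.

## References

[1] Bernstein, D. S., & S. P. Bhat, Lyapunov Stability, Semistability, and Asymptotic Stability of Matrix Second-Order Systems, *ASME J. Mech. Design* **117**(B), 1995, 145–153.

[2] Bloch, A. M., D. E. Chang, N. E. Leonard, & J. E. Marsden, Controlled Lagrangians and the Stabilization of Mechanical Systems II: Potential Shaping, *IEEE Trans. Automat. Control* **46**, 2001, 1556–1571.

[3] Bloch, A. M., M. Leok, J. E. Marsden, & D. V. Zenkov, Controlled Lagrangians and Stabilization of the Discrete Cart-Pendulum System, *Proc. CDC* **44**, 2005, 6579–6584.

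[4] Bloch, A. M., M. Leok, J. E. Marsden, & D. V. Zenkov, Controlled Lagrangians and Potential Shaping for Stabilization of Discrete Mechanical Systems, *Proc. CDC* **45**, 2006; arXiv:math/0602590.

[5] Bloch, A. M., M. Leok, J. E. Marsden, & D. V. Zenkov, Controlled Lagrangians and Stabilization of Discrete Mechanical Systems I, arXiv:0704.3875, 2007 (the version cited here). See also *Discrete Contin. Dyn. Syst. Ser. S* **3**, 2010, 19–36.

[6] Bloch, A. M., N. E. Leonard, & J. E. Marsden, Controlled Lagrangians and the Stabilization of Mechanical Systems I: The First Matching Theorem, *IEEE Trans. Automat. Control* **45**, 2000, 2253–2270.

[7] Chang, D. E., Stabilizability of Controlled Lagrangian Systems of Two Degrees of Freedom and One Degree of Under-Actuation by the Energy-Shaping Method, *IEEE Trans. Automat. Control* **55**, 2010, 1888–1893.

[8] Kotyczka, P., & T. Thoma, Symplectic Discrete-Time Energy-Based Control for Nonlinear Mechanical Systems, arXiv:2104.14153, 2021.

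[9] Lanzon, A., & I. R. Petersen, Stability Robustness of a Feedback Interconnection of Systems with Negative Imaginary Frequency Response, *IEEE Trans. Automat. Control* **53**, 2008, 1042–1046.

[10] Marsden, J. E., & M. West, Discrete Mechanics and Variational Integrators, *Acta Numerica* **10**, 2001, 357–514.

[11] Zenkov, D. V., Matching and Stabilization of Linear Mechanical Systems, *Proc. MTNS*, 2002.
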